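# Minimax Last-Iterate Convergence in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider self-play in unknown two-player zero-sum extensive-form games with perfect recall, where an episode reveals only the sampled trajectory and its payoff. For games with $d$ sequences in total, we give an algorithm whose played strategies have duality gap $\widetilde{\mathcal O}(\sqrt{d/t})$ at all episodes $t$, with high probability. The rate is minimax optimal up to logarithmic factors and does not depend on the depth of the game. Beyond matrix games, it was previously known only for an averaged output that is not played. The algorithm takes $\widetilde{\mathcal O}(d)$ time per episode, and the players share one fresh random integer per episode. A variant without shared randomness keeps the $t^{-1/2}$ rate with linear dependence on $d$. Another variant plays an $\widetilde{\mathcal O}(\sqrt{d/t})$-coarse correlated equilibrium at every episode of a two-player general-sum game. The proofs apply the ratio correction of Zhang (2026a) to the running maximum of the auxiliary strategies, and couple the players' sampling so that importance weights telescope.

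## 1 Introduction

Extensive-form games model sequential decisions with private information, as in poker and Stratego. The cost of learning their equilibria from sampled trajectories is well understood. Let $d$ count the sequences, or pairs of an information set and an action, of both players. Up to factors of the depth, $t$ episodes suffice to output strategies with duality gap $\widetilde{\mathcal O}(\sqrt{d/t})$, and this is optimal (Bai et al., 2022; Fiegel et al., 2023). The output is an average, however, and the strategies that generate the data have no such guarantee. An agent that is deployed while it learns needs a bound on the strategy it currently uses.

Known bounds of this kind are much weaker. When each player sees only its own trajectory, Zhao et al. (2025) obtain a last-iterate rate of $t^{-1/8}$, and Fiegel et al. (2026) obtain $t^{-1/4}$. In self-play, the trajectories of both players can be recorded. For matrix games, Hait et al. (2026) show that this information gives the rate $t^{-1/2}$, and Zhang (2026a) attains the minimax rate $\widetilde{\mathcal O}(\sqrt{d/t})$. Applying these two results to the normal form of a game tree replaces $d$ by the number of pure strategies, which can be exponential in $d$. This leaves the following question:

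> *In an imperfect-information game, can every pair played during self-play attain the minimax rate of the averaged output?*

**Table 1.** High-probability last-iterate rates under bandit feedback. Logarithms are omitted, as are size factors in the first two rows. The players have $d_1$ and $d_2$ sequences, and $d=d_1+d_2$.

| Work | Games | Information | Gap at episode $t$ |
|---|---|---|---|
| Zhao et al. (2025) | Extensive form | Own trajectory | $t^{-1/8}$ |
| Fiegel et al. (2026) | Matrix, extensive form | Own trajectory | $t^{-1/4}$ |
| Hait et al. (2026) | Matrix | Both actions | $d^2/\sqrt t$ |
| Zhang (2026a) | Matrix | Both actions | $\sqrt{d/t}$ |
| Bandit lower bound | Extensive form | Both trajectories, shared seed | $\Omega(\sqrt{d/t})$ |
| **Theorem 1** | **Extensive form** | **Both trajectories, shared seed** | $\boldsymbol{\sqrt{d/t}}$ |
| **Theorem 2** | **Extensive form** | **Both trajectories** | $\boldsymbol{\sqrt{d_1d_2/t}}$ |

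**Our results.** The answer is yes when the players may draw a shared random seed before each episode, as they can when one learner controls both. With probability at least $1-\delta$, our algorithm satisfies
$$
\operatorname{Gap}(x_t,y_t)\le C\sqrt{\frac dt}\,\log^2\frac{dt}{\delta}\qquad\text{for all }t\ge1
$$
(Theorem 1). We know of no earlier last-iterate bound for extensive-form games that is optimal in both $d$ and $t$.

The seed is a resource that the matrix-game results do not need. Without it we prove the rate $\widetilde{\mathcal O}(\sqrt{d_1d_2/t})$ (Theorem 2), and we do not determine the optimal dependence on the size in that model. In general-sum games, correlation is part of the solution concept. There we show that the joint law of play can be an $\widetilde{\mathcal O}(\sqrt{d/t})$-coarse correlated equilibrium at every episode (Theorem 3).

**Technical ideas.** Our starting point is the method of Zhang (2026a). Auxiliary learners are trained on data generated by their running average. Their weights are also multiplied by the ratio of two consecutive averages. The cost of this correction telescopes for every comparator, while the learner gains a negative regret term that cancels the estimation variance.

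In a matrix game, that variance is a product of one factor per player, and a scalar averaging weight can normalize one of the factors. On a tree the variance does not factor, because each player determines which decisions of the other are reached. We make two changes to deal with this.

First, we couple the players' sampling without changing either marginal strategy. The importance weight of a trajectory is then controlled by the sum of the two players' ratios rather than their product. This sum telescopes separately on every trajectory.

Second, the variance that remains is proportional to the mass of the opponent's coordinatewise running maximum. We therefore apply the ratio correction to that maximum, which produces a negative term of exactly the required form.

## 2 Preliminaries

**Notation.** Inequalities, minima and maxima of vectors are coordinatewise. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant. We usually describe the first player and mark the second player's quantities with a prime.

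**Problem formulation.** We use the sequence form of a finite game with perfect recall (von Stengel, 1996). A sequence of the first player is either the empty sequence $\varnothing$ or a pair $ha$ of an information set $h$ and an action $a$. Let $\operatorname{ch}(i)$ be the collection of information sets whose last preceding own sequence is $i$. The strategies are the realization plans
$$
\mathcal X=\Big\{x\in\mathbb R_{\ge0}^{d_1}:\ x_\varnothing=1,\ \ \sum_a x_{ha}=x_i\ \text{ for all $i$ and }h\in\operatorname{ch}(i)\Big\}.
$$
A plan takes action $a$ at $h\in\operatorname{ch}(i)$ with probability $x(a\mid h)=x_{ha}/x_i$. The set $\mathcal Y\subset\mathbb R^{d_2}$ is defined likewise, and $d=d_1+d_2$. The learner knows $\mathcal X$ and $\mathcal Y$. It knows neither the chance probabilities nor the payoffs.

An episode played with $(x,y)$ reveals the players' final sequences $(I,J)$ and their losses $R,R'\in[0,1]$. There are fixed unknown matrices $0\le A,A'\le P$ such that
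$$
\mathbb P\big((I,J)=(i,j)\big)=P_{ij}x_iy_j,\qquad
\mathbb E\big[R\,\mathbf 1\{(I,J)=(i,j)\}\big]=A_{ij}x_iy_j,
$$
and likewise for $R'$ and $A'$. Here $P_{ij}$ is the sum of the chance probabilities of the leaves with final sequences $(i,j)$. In particular,
$$
x^\top Py=1\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y. \tag{1}
$$
The game is zero-sum if $R+R'=1$, so that $A+A'=P$. The duality gap is then
$$
\operatorname{Gap}(x,y)=\max_{\tilde y\in\mathcal Y}x^\top A\tilde y-\min_{\tilde x\in\mathcal X}\tilde x^\top Ay\in[0,1].
$$

Before episode $t$, the learner uses the history to choose a finite lottery, which gives probability $\pi_\ell$ to a pair $(x^{(\ell)},y^{(\ell)})$. It draws a fresh seed $\ell\sim\pi$ and plays that pair. The *played strategies* and their *joint reach* are
$$
x_t=\sum_\ell\pi_\ell x^{(\ell)},\qquad y_t=\sum_\ell\pi_\ell y^{(\ell)},\qquad Q_t=\sum_\ell\pi_\ell x^{(\ell)}y^{(\ell)\top}.
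$$
Against any opponent who does not see the seed, the first player behaves exactly as $x_t$. The history contains all earlier seeds, so our guarantees do not average over past randomness. *Independent sampling* is the case of a single pair, where $Q_t=x_ty_t^\top$.

For zero-sum games, we bound $\operatorname{Gap}(x_t,y_t)$ for all $t$ on one event of high probability. For general-sum games, we bound the normal-form coarse correlated equilibrium gap of the lottery,
$$
\operatorname{CCE}_t=\max\Big\{\langle Q_t,A\rangle-\min_{x\in\mathcal X}x^\top Ay_t,\ \ \langle Q_t,A'\rangle-\min_{y\in\mathcal Y}x_t^\top A'y\Big\}.
$$

## 3 Algorithm

The algorithm has a short warm-up, followed by phases that each halve the gap. Within a phase it maintains auxiliary strategies $(u_t,v_t)$, their averages $(x_t,y_t)$, and their running maxima $(m_t,m_t')$.

**Warm-up and entropy weights.** Let $n(i)$ be the number of sequences in the subtree of $i$, including $i$. The balanced strategy $\mu\in\mathcal X$ has $\mu(a\mid h)\propto n(ha)$, and $\nu\in\mathcal Y$ is defined in the same way. Play $(\mu,\nu)$ for $n_0=\lceil d\log(4d/\delta)\rceil$ episodes, and let $f_i$ be the fraction of them with $I=i$. Working from the leaves upward, set
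$$
b_i^0=\frac{f_i+1/d}{\mu_i},\qquad
B_h=\max_a\Big(b^0_{ha}+\sum_{\tilde h\in\operatorname{ch}(ha)}B_{\tilde h}\Big),\qquad
b_{ha}=B_h-\sum_{\tilde h\in\operatorname{ch}(ha)}B_{\tilde h}, \tag{2}
$$
and $b_\varnothing=b^0_\varnothing$. The auxiliary learner uses the weighted relative entropy
$$
D(x,u)=\sum_i b_i\Big(x_i\log\frac{x_i}{u_i}-x_i+u_i\Big).
$$
Balanced strategies and weights of this kind appear in Bai et al. (2022) and Fiegel et al. (2023). We add the term $f_i/\mu_i$ so that one player's correction can pay for the other player's variance.

**Phase structure and averaging.** Phase $k=0,1,\ldots$ starts from a baseline $(p,q)$, which is $(\mu,\nu)$ when $k=0$. Set $(x_0,y_0)=(p,q)$, $u_1=m_0=\mu$ and $v_1=m_0'=\nu$. With $t$ counting episodes inside the phase, the played strategies are
$$
\tau_t=\tau_{t-1}+\alpha_t,\qquad
x_t=\frac{\tau_{t-1}x_{t-1}+\alpha_tu_t}{\tau_t},\qquad
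y_t=\frac{\tau_{t-1}y_{t-1}+\alpha_tv_t}{\tau_t}. \tag{3}
$$
The main algorithm takes $\alpha_t=1$. Smaller weights are used only for Theorem 2. The phase ends at the episode $N$ with $\tau_N=4\tau_0$, and $(x_N,y_N)$ becomes the next baseline.

**Phase parameters.** In phase $k$, let $\varepsilon=2^{-k}$, $\rho=\delta/2^{k+2}$, and
$$
\Lambda=\lceil\log_2(4^{k+1}d^2)\rceil,\quad
L=\log\frac{(d+2)\Lambda}{\rho},\quad
\tau_0=\Big\lceil\frac{10^6dL^2\Lambda^2}{\varepsilon^2}\Big\rceil,\quad
\eta=\frac{28L}{\varepsilon\tau_0}. \tag{4}
$$
These choices give
$$
\Lambda\ge2k+4,\qquad L\ge\max\{2,\log d\},\qquad \eta^2d\tau_0\Lambda^2\le\frac1{1200}. \tag{5}
$$

**Coupled sampling.** For $\ell=1,\ldots,\Lambda$, we construct $x^{(\ell)}\in\mathcal X$ with
$$
\min\{u_t,2^\ell x_t\}\le x^{(\ell)}\le2^\ell x_t. \tag{6}
$$
Start from $x^{(\ell)}_\varnothing=1$. Suppose that (6) holds at $i$, and let $h\in\operatorname{ch}(i)$. Then
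$$
\sum_a\min\{u_{t,ha},2^\ell x_{t,ha}\}\le\min\{u_{t,i},2^\ell x_{t,i}\}\le x_i^{(\ell)}\le\sum_a2^\ell x_{t,ha}.
$$
Hence some convex combination of the lower and upper bounds at $h$ has sum $x_i^{(\ell)}$. We take it as $(x^{(\ell)}_{ha})_a$. The plan $y^{(\ell)}$ is built in the same way from $(v_t,y_t)$.

Layer $\ell\ge1$ receives probability $\pi_\ell=2^{-\ell}/\Lambda$. The remaining probability $\pi_0>0$ goes to
$$
x^{(0)}=\frac1{\pi_0}\Big(x_t-\sum_{\ell\ge1}\pi_\ell x^{(\ell)}\Big),\qquad
y^{(0)}=\frac1{\pi_0}\Big(y_t-\sum_{\ell\ge1}\pi_\ell y^{(\ell)}\Big).
$$
These vectors are nonnegative by (6). They satisfy the equality constraints because they are affine combinations of plans. The lottery is therefore valid, and its played strategies are exactly $(x_t,y_t)$.

**Estimating the auxiliary losses.** The auxiliary losses are $g_t=Av_t$ and $g_t'=A'^\top u_t$. Their conditionally unbiased estimates are
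$$
\widehat g_{t,i}=\mathbf 1\{I_t=i\}\frac{R_t\,v_{t,J_t}}{Q_{t,I_tJ_t}},\qquad
\widehat g'_{t,j}=\mathbf 1\{J_t=j\}\frac{R'_t\,u_{t,I_t}}{Q_{t,I_tJ_t}}. \tag{7}
$$

**Mirror descent with ratio correction.** Put $m_t=\max\{m_{t-1},u_t\}$, $Z_{t,i}=\eta\alpha_t\widehat g_{t,i}/b_i$ and $z_{t,i}=\min\{1,Z_{t,i}\}$. The update is
$$
\widetilde u_{t,i}=\frac{u_{t,i}}{1+z_{t,i}}\cdot\frac{m_{t-1,i}}{m_{t,i}},\qquad
u_{t+1}=\arg\min_{x\in\mathcal X}D(x,\widetilde u_t). \tag{8}
$$
Dividing by $1+z_{t,i}$ is a form of implicit exploration (Neu, 2015). The ratio $m_{t-1,i}/m_{t,i}$ acts only on coordinates that have just set a record, and it returns them to their previous record. The projection takes one pass over the tree and has positive coordinates (Appendix A.1). An episode thus costs $\mathcal O(d\Lambda)$ arithmetic operations and memory.

> **Algorithm 1. Coupled self-play with running-maximum correction**
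>
> **Input:** $\mathcal X$, $\mathcal Y$ and $\delta\in(0,1)$.
>
> Run the warm-up, compute $b,b'$ by (2), and set $(p,q)=(\mu,\nu)$.
>
> **For** $k=0,1,2,\ldots$:
> 1. Compute (4). Set $(x_0,y_0)=(p,q)$, $u_1=m_0=\mu$ and $v_1=m'_0=\nu$.
> 2. **For** $t=1,\ldots,3\tau_0$:
>    - Form $(x_t,y_t)$ by (3) with $\alpha_t=1$, and build the layers (6).
>    - Draw $\ell\sim\pi$ and play $(x^{(\ell)},y^{(\ell)})$.
>    - Form the estimates (7) and update both players by (8).
> 3. Set $(p,q)=(x_{3\tau_0},y_{3\tau_0})$.

**Comparison with prior algorithms.** Playing an average of auxiliary strategies is due to Cai et al. (2025). The phases with a retained baseline, the telescoping ratio correction and the logarithmic potential for the averages come from Zhang (2026a). That algorithm corrects by the running average and slows down when importance ratios are large. Algorithm 1 corrects by the running maximum, and the coupling lets it keep a constant averaging weight.

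## 4 Theoretical Guarantees and Analysis

### 4.1 Last-iterate Guarantees

In this subsection $t$ counts all episodes, including the warm-up. Each theorem holds for every finite two-player game with perfect recall of the stated type and every $\delta\in(0,1)$.

**Theorem 1 (Minimax last-iterate convergence).** *In a zero-sum game, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\operatorname{Gap}(x_t,y_t)\le C\sqrt{\frac dt}\,\log^2\frac{dt}\delta\qquad\text{for all }t\ge1.
$$

To see that the rate is optimal, let the first player choose once among $d-2\ge2$ actions, and give the second player no decision. This is a stochastic bandit. For sufficiently small $\varepsilon$ and a sufficiently small constant failure probability, finding an $\varepsilon$-optimal arm takes $\Omega(d/\varepsilon^2)$ samples in the worst case (Mannor and Tsitsiklis, 2004, Theorem 1). An arm drawn from a mixture with gap $\varepsilon$ is $c\varepsilon$-optimal except with probability $1/c$. Hence, for $t\ge d$, even an output that is never played cannot improve on the order $\sqrt{d/t}$.

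Changing the sampling rule gives two further results. Appendix B specifies the variants and proves them.

**Theorem 2 (Independent sampling).** *In a zero-sum game, a variant of Algorithm 1 that uses no shared randomness satisfies, with probability at least $1-\delta$,*
$$
\operatorname{Gap}(x_t,y_t)\le C\sqrt{\frac{d_1d_2}t}\,\log^{5/2}\frac{dt}\delta\qquad\text{for all }t\ge1.
$$

**Theorem 3 (General-sum games).** *In a general-sum game, a variant of Algorithm 1 with time and memory polynomial in $d$ and $t$ satisfies, with probability at least $1-\delta$,*
$$
\operatorname{CCE}_t\le C\sqrt{\frac dt}\,\log^2\frac{dt}\delta\qquad\text{for all }t\ge1.
$$

The same bandit instance shows that Theorem 3 is optimal up to logarithms.

### 4.2 Theoretical Analysis

We first obtain a regret bound with a negative term, then bound the importance weights, and finally cancel the variance between the players. Proofs of the lemmas are in Appendix A. We begin with the properties of the warm-up.

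**Lemma 4 (Entropy weights).** *We have $\mu_i\ge1/d$ for every $i$. With probability at least $1-\delta/2$, the following statements and their analogues for the second player all hold:*

1. *$b_i\ge1/(d\mu_i)$ for every $i$, and $b\ge P\nu/2$.*
2. *$\langle b,x\rangle$ is constant on $\mathcal X$ and is at most $4$.*

From now on we fix a warm-up for which Lemma 4 holds. We work within one phase and condition on its starting history. Write $\mathbb E_t$ for expectation given the history before episode $t$, and define
$$
\operatorname{Reg}_n(x)=\sum_{t=1}^n\alpha_t\langle u_t-x,g_t\rangle,\qquad
V_t=\mathbb E_t\sum_ib_iu_{t,i}Z_{t,i}^2.
$$

**Lemma 5 (Regret with running-maximum correction).** *Run (8) from $u_1=m_0=\mu$ with any $\eta>0$, any predictable weights $\alpha_t\in(0,1]$, and any predictable lotteries with $Q_t>0$. With probability at least $1-(d_1+1)e^{-L}$, for all $n$ and all $x\in\mathcal X$,*
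$$
\eta\operatorname{Reg}_n(x)\le14L+3\sum_{t=1}^nV_t-\frac12\langle b,m_n\rangle. \tag{9}
$$

The lemma does not require a zero-sum game. It says that a learner whose strategies spread over much of the tree is compensated by lower regret. To use this, we need the variance to depend only on the opponent's running maximum. The coupling provides this.

**Lemma 6 (Cumulative importance weights).** *Let $r_{t,i}=u_{t,i}/x_{t,i}$ and $s_{t,j}=v_{t,j}/y_{t,j}$. For any weights in (3) with $\tau_N\le4\tau_0$, and for all $i,j$,*
$$
\sum_{t=1}^N\alpha_tr_{t,i}\le4\tau_0\Lambda,\qquad \sum_{t=1}^N\alpha_ts_{t,j}\le4\tau_0\Lambda. \tag{10}
$$
*Moreover, Algorithm 1 has $Q_t>0$ and satisfies*
$$
\sum_{t=1}^N\alpha_t^2\,\frac{u_{t,i}v_{t,j}}{Q_{t,ij}}\le\Gamma\qquad\text{for all }i,j, \tag{11}
$$
*with $\Gamma=18\tau_0\Lambda^2$.*

Let $\overline v_n=\max_{t\le n}v_t$. For any sampling rule that satisfies (11), the estimates (7) and Lemma 4 give
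$$
\sum_{t=1}^nV_t
\le\eta^2\sum_{i,j}\frac{P_{ij}}{b_i}\sum_{t=1}^nv_{t,j}\,\alpha_t^2\frac{u_{t,i}v_{t,j}}{Q_{t,ij}}
\le\eta^2d\,\Gamma\,\mu^\top P\overline v_n
\le2\eta^2d\,\Gamma\,\langle b',\overline v_n\rangle. \tag{12}
$$
The second inequality uses $1/b_i\le d\mu_i$, and the third uses $P^\top\mu\le2b'$. Since $\overline v_n=m_n'$, the first player's variance matches the second player's negative term in (9), and vice versa. Adding the two regret bounds removes both variances.

**Lemma 7 (Duality gap bound).** *Suppose that the game is zero-sum, $\operatorname{Gap}(p,q)\le\varepsilon$, and (11) holds with $\Gamma=18\tau_0\Lambda^2$. With probability at least $1-\rho$,*
$$
\operatorname{Gap}(x_n,y_n)\le\frac{2\varepsilon\tau_0}{\tau_n}\qquad\text{for all }n\le N.
$$

Every pair played in the phase therefore has gap at most $2\varepsilon$, and the next baseline has gap at most $\varepsilon/2$. A phase of Algorithm 1 lasts $3\tau_0=\widetilde{\mathcal O}(d/\varepsilon^2)$ episodes. Summing over phases gives Theorem 1 (Appendix A.5).

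## 5 Related Work

**Last-iterate convergence.** With exact gradients, Lee et al. (2021) prove last-iterate convergence in extensive-form games, and Cai et al. (2025) convert average-iterate guarantees into last-iterate ones. Under bandit feedback without observed actions, finite-time rates are due to Cai et al. (2023), Zhao et al. (2025) and Fiegel et al. (2026), among others. Zhang (2026b) studies bandit feedback in Markov games. The first three of these works use less information than we do, so our theorems do not supersede them in their own model. The closest results are those of Hait et al. (2026) and Zhang (2026a) for matrix games with observed actions.

**Self-play learning in games.** Kozuno et al. (2021), Bai et al. (2022) and Fiegel et al. (2023) develop the theory of averaged outputs under trajectory feedback. Executing a correlated policy and evaluating its marginals is common in self-play for Markov games (Xie et al., 2020) and in dueling bandits (Saha and Krishnamurthy, 2022). The variant for Theorem 3 replays past strategies, in the spirit of fictitious self-play (Heinrich et al., 2015).

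The mass of a running maximum also appears in multi-distribution learning, where Zhang et al. (2024) bound it for Hedge against approximate best responses. Here the correction inserts this mass directly into the regret bound, on any tree and against any opponent.

## 6 Conclusion

In self-play with a shared seed, requiring every played strategy to be near equilibrium costs only logarithmic factors. This holds for Nash equilibria of zero-sum extensive-form games and for coarse correlated equilibria of two-player general-sum ones. With independent sampling we obtain the optimal dependence on $t$. Whether the optimal dependence on $d$ can be attained without the seed remains open.

## A Proofs of the theoretical guarantees

### A.1 Entropy weights and the projection

Write $i'\succeq i$ if $i'$ lies in the subtree of $i$.

*Proof of Lemma 4.* We claim that every $x\in\mathcal X$ satisfies
$$
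\sum_{i'\succeq i}\frac{x_{i'}}{\mu_{i'}}=n(i)\frac{x_i}{\mu_i}.
$$
For $h\in\operatorname{ch}(i)$, the definition of $\mu$ gives
$$
\sum_an(ha)\frac{x_{ha}}{\mu_{ha}}=\frac{x_i}{\mu_i}\sum_an(ha).
$$
The claim follows by induction from the leaves, because $n(i)=1+\sum_{h\in\operatorname{ch}(i)}\sum_an(ha)$. At the root it reads $\sum_ix_i/\mu_i=d_1$. Choosing a plan with $x_i=1$ shows that $\mu_i\ge1/d_1\ge1/d$.

The count $n_0f_i$ is binomial with success probability $f_i^*=\mu_i(P\nu)_i$. Since $e-1\le2$ and $1-1/e\ge1/2$,
$$
\mathbb E\,e^{n_0(f_i-2f_i^*)}\le1,\qquad \mathbb E\,e^{n_0(f_i^*/2-f_i)}\le1.
$$
Apply Markov's inequality and take a union bound over the sequences of both players. Except with probability $2de^{-n_0/d}\le\delta/2$,
$$
\frac{f_i^*}2\le f_i+\frac1d\le2f_i^*+\frac2d\qquad\text{for all }i.
$$
On this event $b^0\ge P\nu/2$. Also $b_i^0\ge1/(d\mu_i)$ by definition, and $b\ge b^0$ by (2). This proves part 1.

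Induction from the leaves in (2) gives
$$
\sum_{i\succeq ha}b_ix_i=B_hx_{ha}. \tag{13}
$$
Hence $\langle b,x\rangle=b_\varnothing+\sum_{h\in\operatorname{ch}(\varnothing)}B_h$ for every $x\in\mathcal X$. The recursion for $B_h$ is backward induction for the objective $\langle b^0,\cdot\rangle$, so this constant equals $\max_{x\in\mathcal X}\langle b^0,x\rangle$. Finally, by (1),
$$
\langle b^0,x\rangle\le2x^\top P\nu+\frac2d\sum_i\frac{x_i}{\mu_i}\le4.\qquad\square
$$

**Computing the projection.** By (13),
$$
\sum_ib_ix_i\log x_i=\sum_hB_h\sum_ax_{ha}\log x(a\mid h),
$$
which is a dilated entropy (Hoda et al., 2010). Since $\langle b,x\rangle$ is constant on $\mathcal X$, backward induction solves the minimization in (8):
$$
F_i=b_i\log\widetilde u_{t,i}+\sum_{h\in\operatorname{ch}(i)}F_h,\qquad
F_h=B_h\log\sum_ae^{F_{ha}/B_h},\qquad
u_{t+1}(a\mid h)=e^{(F_{ha}-F_h)/B_h}.
$$

### A.2 Regret with running-maximum correction

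*Proof of Lemma 5.* We start with a deterministic inequality. For each $i$, either $m_{t,i}=m_{t-1,i}$ or $m_{t,i}=u_{t,i}$. In both cases
$$
u_{t,i}\frac{m_{t-1,i}}{m_{t,i}}=u_{t,i}-(m_{t,i}-m_{t-1,i}).
$$
Let $W_t=\sum_ib_iu_{t,i}z_{t,i}/(1+z_{t,i})$. Since $0\le z_{t,i}\le1$, it follows that
$$
\langle b,\widetilde u_t-u_t\rangle\le-W_t-\tfrac12\langle b,m_t-m_{t-1}\rangle.
$$
The Pythagorean inequality for Bregman projections gives $D(x,u_{t+1})\le D(x,\widetilde u_t)$ for $x\in\mathcal X$. Therefore
$$
D(x,u_{t+1})-D(x,u_t)\le\sum_ib_ix_i\Big(\log(1+z_{t,i})+\log\frac{m_{t,i}}{m_{t-1,i}}\Big)-W_t-\tfrac12\langle b,m_t-m_{t-1}\rangle.
$$
Sum this over $t\le n$. The logarithms of the correction telescope to $\log(m_{n,i}/\mu_i)\le\log d$. Lemma 4 gives $D(x,\mu)\le4\log d$ and $\langle b,\mu\rangle\le4$. As $D\ge0$, we obtain
$$
\sum_{t\le n}W_t-\sum_ib_ix_i\sum_{t\le n}\log(1+z_{t,i})\le8\log d+2-\tfrac12\langle b,m_n\rangle. \tag{14}
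$$

We next replace both sums on the left by true losses. For the comparator, unbiasedness gives
$$
\mathbb E_t[1+z_{t,i}]\le\exp(\eta\alpha_tg_{t,i}/b_i).
$$
Ville's inequality for nonnegative supermartingales shows that, for each $i$, except with probability $e^{-L}$,
$$
\sum_{t\le n}\log(1+z_{t,i})\le\frac\eta{b_i}\sum_{t\le n}\alpha_tg_{t,i}+L\qquad\text{for all }n. \tag{15}
$$

For the learner, note that $Z-Z^2\le z/(1+z)\le Z$ whenever $Z\ge0$ and $z=\min\{1,Z\}$. The lower bound gives $\mathbb E_tW_t\ge\eta\alpha_t\langle u_t,g_t\rangle-V_t$. The upper bound, Cauchy–Schwarz and $\langle b,u_t\rangle\le4$ give $\mathbb E_tW_t^2\le4V_t$. Since $W_t\ge0$,
$$
\mathbb E_te^{-W_t}\le1-\mathbb E_tW_t+\tfrac12\mathbb E_tW_t^2\le\exp\big(-\eta\alpha_t\langle u_t,g_t\rangle+3V_t\big).
$$
By Ville's inequality again, except with probability $e^{-L}$,
$$
\sum_{t\le n}W_t\ge\eta\sum_{t\le n}\alpha_t\langle u_t,g_t\rangle-3\sum_{t\le n}V_t-L\qquad\text{for all }n. \tag{16}
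$$
If the run ends at a stopping time, we hold each supermartingale constant afterward.

Substituting (15) and (16) into (14) gives (9) with $8\log d+2+5L$ in place of $14L$. By (5), this quantity is at most $14L$. A union bound over the $d_1+1$ events completes the proof. $\square$

### A.3 Cumulative importance weights

*Proof of Lemma 6.* By (3), $x_t\ge p/4$ throughout a phase. Induction over phases gives $p\ge4^{-k}\mu$ in phase $k$. Thus $1/x_{t,i}\le4/p_i\le2^\Lambda$.

Let $M_{t,i}=\tau_tx_{t,i}$, so that $M_{t,i}-M_{t-1,i}=\alpha_tu_{t,i}$. Then
$$
\alpha_tr_{t,i}=\tau_t\,\frac{M_{t,i}-M_{t-1,i}}{M_{t,i}}\le4\tau_0\log\frac{M_{t,i}}{M_{t-1,i}}.
$$
The right side telescopes, and $M_{N,i}/M_{0,i}\le4/p_i\le2^\Lambda$. The same argument applies to the second player, which proves (10).

Now fix $t,i,j$ in Algorithm 1. Let $\ell\ge1$ be the smallest integer with $2^\ell\ge\max\{r_{t,i},s_{t,j}\}$. Then $\ell\le\Lambda$ and $2^\ell\le2(1+r_{t,i}+s_{t,j})$. By (6), $x_i^{(\ell)}\ge u_{t,i}$ and $y_j^{(\ell)}\ge v_{t,j}$. Hence $Q_{t,ij}\ge\pi_\ell u_{t,i}v_{t,j}>0$, and
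$$
\frac{u_{t,i}v_{t,j}}{Q_{t,ij}}\le2\Lambda(1+r_{t,i}+s_{t,j}).
$$
By (10), the sum over the phase is at most $2\Lambda(3\tau_0+8\tau_0\Lambda)\le18\tau_0\Lambda^2$. $\square$

### A.4 Gap within a phase

*Proof of Lemma 7.* Lemma 5 holds for both players except with probability $(d+2)e^{-L}\le\rho$. By (12) and (5),
$$
3\sum_{t\le n}V_t\le108\,\eta^2d\tau_0\Lambda^2\langle b',m_n'\rangle\le\tfrac12\langle b',m_n'\rangle.
$$
Symmetrically, $3\sum_{t\le n}V_t'\le\frac12\langle b,m_n\rangle$. Adding (9) for the two players gives
$$
\operatorname{Reg}_n(x)+\operatorname{Reg}'_n(y)\le28L/\eta=\varepsilon\tau_0\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y.
$$
By (1) and $A+A'=P$, the left side equals $\sum_{t\le n}\alpha_t(u_t^\top Ay-x^\top Av_t)$. The averaging rule (3) now yields
$$
\tau_n(x_n^\top Ay-x^\top Ay_n)\le\tau_0(p^\top Ay-x^\top Aq)+\varepsilon\tau_0\le2\varepsilon\tau_0.
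$$
Maximizing over $x$ and $y$ proves the lemma. $\square$

### A.5 The global guarantee

*Proof of Theorem 1.* The warm-up fails with probability at most $\delta/2$, and the phase failure probabilities sum to $\delta/2$. Suppose that no failure occurs. The first baseline has gap at most $1$. By Lemmas 6 and 7 and induction, phase $k$ starts with gap at most $2^{-k}$, and all its played pairs have gap at most $2^{1-k}$. We count the warm-up as part of phase $0$, where this bound is trivial.

Let $H_k=\log(d/\delta)+k+1$. In phase $k$, both $L$ and $\Lambda$ are $\mathcal O(H_k)$, so the phase lasts $\mathcal O(d4^kH_k^4)$ episodes. If episode $t$ belongs to phase $k$, summing a geometric series gives $t=\mathcal O(d4^kH_k^4)$. Equivalently,
$$
2^{1-k}=\mathcal O\big(\sqrt{d/t}\,H_k^2\big).
$$
For $k\ge1$, phase $k-1$ has at least $4^{k-1}$ episodes. Thus $k\le1+\log_4t$ and $H_k=\mathcal O(\log(dt/\delta))$. $\square$

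## B Independent sampling and general-sum games

### B.1 Independent sampling

Assume $d_1\le d_2$, exchanging the players if necessary. The variant plays $(x_t,y_t)$ directly, so $Q_t=x_ty_t^\top$. As in Zhang (2026a), it slows down when a ratio is large:
$$
\alpha_t=\min\Big\{4\tau_0-\tau_{t-1},\ \min_i\frac{x_{t-1,i}}{u_{t,i}}\Big\}.
$$
The empty sequence ensures $\alpha_t\le1$. The phase still ends when $\tau_t=4\tau_0$, and all other steps are unchanged.

*Proof of Theorem 2.* In every episode that does not end the phase, some $i$ has $\alpha_tu_{t,i}=x_{t-1,i}$. For this $i$,
$$
\frac{M_{t,i}}{M_{t-1,i}}=1+\frac1{\tau_{t-1}}\ge2^{1/(4\tau_0)}.
$$
Each $M_{t,i}$ is nondecreasing and grows by a factor of at most $2^\Lambda$ during the phase. The phase therefore ends after $N\le1+4d_1\tau_0\Lambda$ episodes.

Moreover, $\alpha_tr_{t,i}\le x_{t-1,i}/x_{t,i}\le\tau_t/\tau_{t-1}\le2$. By (10),
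$$
\sum_t\alpha_t^2\frac{u_{t,i}v_{t,j}}{Q_{t,ij}}=\sum_t(\alpha_tr_{t,i})(\alpha_ts_{t,j})\le8\tau_0\Lambda.
$$
Thus (11) holds and Lemma 7 applies. Repeat Appendix A.5 with phase lengths $\mathcal O(d_1d\,4^kH_k^5)$, and use $d\le2d_2$. $\square$

### B.2 General-sum games

We keep $\alpha_t=1$ and the parameters (4), and make two changes.

**Replay.** The baseline is now a lottery with joint reach $Q_0$. Initially it is the single pair $(\mu,\nu)$. At episode $t$, play the baseline with probability $\tau_0/\tau_t$, and each pair $(u_n,v_n)$ with $n\le t$ with probability $1/\tau_t$. The played strategies are still given by (3), and
$$
\tau_tQ_t=\tau_0Q_0+\sum_{n\le t}u_nv_n^\top. \tag{17}
$$
The last lottery of the phase is the next baseline. Storing the past pairs takes polynomial time and memory.

**Restarts.** We now need to bound each player's regret separately. Each player divides the phase into its own segments $c=0,1,\ldots$ and uses the rate $\eta_c=2^{-c}\eta$ in segment $c$. A segment is completed by the first episode at which $\langle b,m_t\rangle\ge96L$. The player then resets its auxiliary strategy and its running maximum to the balanced strategy. The averages are not reset.

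*Proof of Theorem 3.* In phase $k$, induction on (17) gives $Q_0\ge4^{-k}\mu\nu^\top$. Each entry of $\tau_tQ_t$ is therefore positive and grows by a factor of at most $4^{k+1}d^2\le2^\Lambda$ during the phase. Its increment at episode $t$ is $u_{t,i}v_{t,j}$. The telescoping argument of Appendix A.3 then proves (11) with $\Gamma=4\tau_0\Lambda$.

Apply Lemma 5 to each of the first $\Lambda$ segments of each player, conditionally on the history at the start of that segment. The total failure probability is at most $\Lambda(d+2)e^{-L}=\rho$. Suppose that no failure occurs.

Consider a prefix of the phase in which neither player has used more than $\Lambda$ segments. Since $m'_t\le m'_{t-1}+v_t$, the restart rule gives $\langle b',m_t'\rangle\le96L+4\le98L$ in every segment. The maximum $\overline v_n$ over the prefix is at most the sum of the segment maxima, so $\langle b',\overline v_n\rangle\le98L\Lambda$. As $\eta_c\le\eta$, inequalities (12) and (5) give
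$$
3\sum_{t\le n}V_t\le6\eta^2d\cdot4\tau_0\Lambda\cdot98L\Lambda\le2L.
$$
By Lemma 5, the following bounds hold within the prefix, for every comparator and for either player:

- The regret over any initial part of segment $c$ is at most $16L/\eta_c$.
- The regret over a completed segment $c$ is at most $(16L-48L)/\eta_c=-32L/\eta_c$.

Losses lie in $[0,1]$, so the regret over a segment is at least $-3\tau_0$. A completed segment must therefore satisfy
$$
32L\le3\tau_0\eta_c=84L\,2^{k-c},
$$
which forces $c\le k+1$. Suppose that some player completes segment $k+2$, and take the first episode at which this happens. Through that episode, each player has used at most $k+3\le\Lambda$ segments. The preceding bound applies and gives a contradiction. Hence the two regret bounds hold throughout the phase.

While a player is in segment $0$, its regret is at most $16L/\eta\le\varepsilon\tau_0$. In segment $c\ge1$, all completed segments contribute negatively, so its total regret is at most $16L/\eta_c-32L/\eta_{c-1}=0$. If the baseline has CCE gap at most $\varepsilon$, then (17) gives, for every $x\in\mathcal X$,
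$$
\tau_n\big(\langle Q_n,A\rangle-x^\top Ay_n\big)=\tau_0\big(\langle Q_0,A\rangle-x^\top Aq\big)+\operatorname{Reg}_n(x)\le2\varepsilon\tau_0.
$$
The same holds for the second player, so $\operatorname{CCE}_n\le2\varepsilon\tau_0/\tau_n$. This is the conclusion of Lemma 7 with the CCE gap in place of the duality gap. The initial CCE gap is at most $1$ and the phase lengths are unchanged, so the argument of Appendix A.5 completes the proof. $\square$
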